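# The Exact Mind Change Cost of Computable Good Text Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study class comprising identification in the limit of indexed families of recursively enumerable languages from good text examples. In this model, due to Jain, Lange and Nessel, the good examples must be computable from a grammar for the target language. We determine what this requirement costs.

A class learnable with $m$ mind changes from good examples that need not be computable is learnable with $2m$ mind changes from computable ones. For every $m\ge 1$ there is a class for which $2m-1$ mind changes do not suffice. If the number of mind changes may grow with the size of the input, at any unbounded nondecreasing recursive rate, then computable good examples need not exist at all, even for a noncomputable learner.

The classes showing this are behaviourally correctly learnable from text. This answers the question whether $\mathit{TxtBc}\subseteq\mathit{CTxtGEx}$ in the negative. In contrast, every class learnable from text with vacillation among $b$ grammars is learnable from computable good examples with $b$ mind changes, and this bound is optimal.

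*Keywords:* Inductive Inference, Good Examples, Mind Changes, Vacillatory Learning.

## 1 Introduction

In Gold's model [8], a learner reads an enumeration of a language and must eventually settle on a grammar for it. Freivalds, Kinber and Wiehagen [7] proposed replacing the enumeration by a finite set of *good examples* chosen by a teacher. The learner has to succeed on every finite set of correct examples that includes the good ones. Lange, Nessel and Wiehagen [13] carried this model from functions to recursive languages, and Jain, Lange and Nessel [10] carried it to recursively enumerable (r.e.) languages.

The criterion $\mathit{CTxtGEx}$ of [10] makes two demands of effectiveness. The learner must find a grammar in the limit from its finite set of positive examples. The teacher must compute good examples from *every* grammar in the hypothesis space that describes a language of the target class. The hypothesis space may be chosen freely and may contain additional languages.

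It is shown in [10] that $\mathit{TxtEx}\subseteq\mathit{CTxtGEx}$, and that the inclusion fails if the learner is allowed only one conjecture. Whether it extends to behaviourally correct learning, that is, whether $\mathit{TxtBc}\subseteq\mathit{CTxtGEx}$, is one of the two main questions left open there. We determine how far the inclusion extends, and how much is lost through the demand on the teacher.

Several other lines of work are related. Goldman and Mathias [9] and Kirkpatrick, Simon and Zilles [12] study teaching that is robust under added examples, with emphasis on efficiency and on the number of examples. Nessel [14] asks for examples that serve in all suitable hypothesis spaces for a class of functions. Closest in technique are the normal forms for conservative and witness-based learners of Kinber and Stephan [11] and of Doskoč and Kötzing [6]. From that work we take the idea of suspending the enumeration of a conjecture until the learner's behaviour on larger inputs has been checked. We know of no published answer to the question above.

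Write $\mathit{NTxtGEx}$ for the variant of $\mathit{CTxtGEx}$ in which good examples only have to exist, and let a subscript bound the number of mind changes. Our results are as follows.

(i) Computability of the teacher exactly doubles the number of mind changes in the worst case:
$$\mathit{NTxtGEx}_m\subseteq\mathit{CTxtGEx}_n\iff n\ge 2m$$
(Theorems 1 and 4).

(ii) Beyond constant bounds, no number of additional mind changes compensates. Let $f$ be recursive, nondecreasing and unbounded. Some class in $\mathit{TxtBc}$ is learnable from noneffective good examples with at most $f(k)$ mind changes on inputs of size $k$, yet has no computable tell-tales in any hypothesis space (Theorem 3). In particular, $\mathit{TxtBc}\not\subseteq\mathit{CTxtGEx}$.

(iii) The inclusion of [10] does extend to vacillatory learning, at an exact price:
$$\mathit{TxtFex}_b\subseteq\mathit{CTxtGEx}_n\iff n\ge b$$
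(Theorems 2 and 4). Thus one mind change suffices for all of $\mathit{TxtEx}$.

(iv) The demand on the learner is a second obstacle. Some indexed family of recursive languages in $\mathit{TxtBc}$ is not even in $\mathit{NTxtGEx}$ (Theorem 5).

## 2 Preliminaries

For recursion theory we follow [15], and most of our notation is that of [10]. The natural numbers are denoted by $N$ and their finite subsets by $\mathit{FIN}$. Algorithms handle finite sets by canonical indices. The symbol $\subset$ means proper inclusion, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection, extended to tuples. We put $\max\emptyset=0$ and $\min\emptyset=\infty$. For $B,L\subseteq N$, let
$$[B,L]=\{D\in\mathit{FIN}\mid B\subseteq D\subseteq L\}.$$

A *hypothesis space* $\psi$ is a uniformly r.e. sequence $W^\psi_0,W^\psi_1,\dots$ of languages, and $\mathcal L_\psi$ is the class of these languages. The finite part of $W^\psi_j$ enumerated in $s$ steps is $W^\psi_{j,s}$. We fix an acceptable system $\varphi$ and write $W_j$ for $W^\varphi_j$. Grammars are $\varphi$-grammars unless stated otherwise.

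A class is *indexable* if it has the form $\mathcal L_\psi$. It is an *indexable class of recursive languages* if $\psi$ can be chosen with $x\in W^\psi_j$ decidable in $x$ and $j$. As in [10], all learning types below are collections of indexable classes.

A *tell-tale* for $L$ in $\mathcal L$ is a finite $B\subseteq L$ such that no $L'\in\mathcal L$ satisfies $B\subseteq L'\subset L$, cf. [1].

### 2.1 Identification from text

A *text* for $L$ is an infinite sequence $T$ of numbers and pause symbols whose set of numbers, $\mathrm{content}(T)$, equals $L$. Its prefix of length $n$ is $T[n]$. A *text machine* $P$ is a total recursive map from finite sequences to grammars.

**Definition 1** ([3,4,8]). Let $b\ge1$ be an integer.

(a) $P$ *$\mathit{TxtBc}$-identifies* $\mathcal L$ iff, for every $L\in\mathcal L$ and every text $T$ for $L$, almost all $P(T[n])$ are grammars for $L$.

(b) $P$ *$\mathit{TxtFex}_*$-identifies* $\mathcal L$ iff, for every such $L$ and $T$, there is a finite set $S$ of grammars for $L$ with $P(T[n])\in S$ for almost all $n$.

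(c) $P$ *$\mathit{TxtFex}_b$-identifies* $\mathcal L$ iff, in (b), one can always take $\mathrm{card}(S)\le b$.

Thus $\mathit{TxtEx}=\mathit{TxtFex}_1\subseteq\mathit{TxtFex}_2\subseteq\dots\subseteq\mathit{TxtFex}_*\subseteq\mathit{TxtBc}$.

**Lemma 1** (Case [3]). *Let $b\ge 1$ or $b=*$. Every class in $\mathit{TxtFex}_b$ is $\mathit{TxtFex}_b$-identified by a text machine whose output depends only on the content and the length of its input.*

We also need the vacillatory form of the locking sequence lemma.

**Lemma 2** (cf. [2,3]). *Let $b\ge 1$ or $b=*$, let $P$ $\mathit{TxtFex}_b$-identify $\mathcal L$, and let $L\in\mathcal L$ be infinite. There are a sequence $\sigma$ with content in $L$ and a finite set $S$ of grammars for $L$, of size at most $b$ if $b\ne *$, such that $P(\sigma')\in S$ for every extension $\sigma'$ of $\sigma$ with content in $L$.*

**Proof.** Suppose not. List all sets $S$ of the permitted kind, each infinitely often. Build a text for $L$ by alternately appending the next element of $L$ and passing to an extension on which $P$ leaves the next set of the list. Then $P$ fails on this text. $\square$

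## 3 Good examples and mind changes

A *learner* $M$ is an algorithm which, given $D\in\mathit{FIN}$, outputs a finite or infinite sequence of conjectures $M^0(D),M^1(D),\dots$. It need not announce that a conjecture is its last. It *converges on $D$ to $j$* if the sequence is finite and ends with $j$. Each conjecture after the first counts as a *mind change*, cf. [5].

For a recursive function $f$, the learner is *$f$-bounded* if it makes at most $f(\mathrm{card}(D))$ mind changes on each $D$. A number $m$ stands for the constant function with value $m$. An *order function* is a recursive, nondecreasing, unbounded function.

**Definition 2.** A finite set $B\subseteq L$ is *good for $L$*, with respect to $M$ and $\psi$, iff $M$ converges to a $\psi$-grammar for $L$ on every $D\in[B,L]$.

**Definition 3.** Let $\mathcal L$ be an indexable class.

(a) $\mathcal L\in\mathit{NTxtGEx}$ iff there are $M$ and $\psi$ with respect to which every $L\in\mathcal L$ has a good set.

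(b) ([10]) $\mathcal L\in\mathit{CTxtGEx}$ iff there are $M$, $\psi$ and a recursive *teacher* $G:N\to\mathit{FIN}$ such that $\mathcal L\subseteq\mathcal L_\psi$, and $G(j)$ is good for $W^\psi_j$ whenever $W^\psi_j\in\mathcal L$.

The types $\mathit{NTxtGEx}_f$ and $\mathit{CTxtGEx}_f$ are obtained by requiring $M$ to be $f$-bounded.

The machines of [10] receive a sequence and a time parameter. This gives the same type $\mathit{CTxtGEx}$. In one direction, run such a machine on the increasing listing of $D$, and report its first value and each change. In the other, apply a learner to the content of the sequence and repeat its latest conjecture. Likewise, $\mathit{CTxtGEx}_0$ is the type $\mathit{CTxtGFin}$ of [10]. Imposing a mind change bound on all inputs is no restriction, since surplus conjectures can be suppressed.

**Proposition 1.** *Suppose every $L\in\mathcal L$ has a good set with respect to $M$ and $\psi$.*

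(a) *On a finite $L\in\mathcal L$, the learner $M$ converges to a $\psi$-grammar for $L$.*

(b) *Every good set for $L\in\mathcal L$ is a tell-tale for $L$ in $\mathcal L$.*

**Proof.** Let $B$ be good for $L$. If $L$ is finite then $L\in[B,L]$, which gives (a). Suppose $B\subseteq L'\subseteq L$ and $B'$ is good for $L'$. Then $B\cup B'$ lies in both $[B,L]$ and $[B',L']$, so $L=L'$. $\square$

## 4 Results on constructing teachers

A teacher must also serve those grammars that describe a language of the class by accident. For example, a conjecture whose enumeration is suspended forever describes a finite set, and this set may belong to the class. We therefore use conjectures that come with safe places to stop.

A *chain on $D$* is a program that lists a finite or infinite sequence $D=E_0\subseteq E_1\subseteq\cdots$ of finite sets. We regard it as a grammar for $\bigcup_kE_k$. A *chain learner* outputs, on every input $D$, at least one and at most finitely many conjectures, all of them chains on $D$. It is *guarded for $\mathcal L$* if, for every $D$, no term $E_k$ with $k\ge1$ of its last chain on $D$ belongs to $\mathcal L$.

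The next lemma turns such a learner into one with a teacher. Its method of spoiling abandoned grammars is taken from [10, Theorem 4].

**Lemma 3.** *Let $\mathcal L$ be indexable. Suppose an $f$-bounded chain learner is guarded for $\mathcal L$ and has a good set for every $L\in\mathcal L$. Then $\mathcal L\in\mathit{CTxtGEx}_f$.*

**Proof.** Let $U(D,r)$ be the union of chain number $r$ on $D$, or $\emptyset$ if there is no such chain. Let $U(D)$ be the union of the last chain on $D$. Define
$$Q(D)\iff U(F)=U(D)\text{ for all }F\in[D,U(D)].$$
Let $\mathrm{Last}(D,r)$ say that conjecture $r$ on $D$ exists and conjecture $r+1$ does not. Then $Q(D)$ holds iff, for all $F\in\mathit{FIN}$ and all $r,r'$,
$$\mathrm{Last}(D,r)\wedge\mathrm{Last}(F,r')\wedge D\subseteq F\subseteq U(D,r)\ \Longrightarrow\ U(F,r')=U(D,r).$$
The premise is $\Sigma_2$ and the conclusion is $\Pi_2$, so $Q$ is $\Pi_2$. Fix a recursive $h$ such that $Q(D)$ holds iff $W_{h(D)}$ is infinite.

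If $N\notin\mathcal L$, let $Z=N$. Otherwise let $Z$ be a good set for $N$. In both cases $E\cup Z\notin\mathcal L$ for every finite $E$; the second case uses Proposition 1 (b).

The pairs $(D,r)$ for which conjecture $r$ on $D$ exists form an infinite r.e. set. Enumerate it without repetitions, and let $j(D,r)$ be the position of $(D,r)$.

*Definition of $W^\psi_{j(D,r)}$*

1. Let $E_0,E_1,\dots$ be the terms of chain number $r$ on $D$. Enumerate $E_k$ once it has been listed and at least $k$ elements have appeared in $W_{h(D)}$.
2. If conjecture $r+1$ on $D$ ever appears, stop step 1 and enumerate $Z$.

*End*

Put $G(j(D,r))=D$. The new learner outputs $j(D,r)$ when the chain learner outputs conjecture $r$ on $D$, so it is $f$-bounded. Let $R(D)$ be the language of its last conjecture on $D$.

Suppose $Q(D)$ holds. Then $Q(F)$ holds for every $F\in[D,U(D)]$, and hence $R(F)=U(F)=U(D)$. So $D$ is good for $R(D)=U(D)$ with respect to the new learner. If $B$ is good for $L\in\mathcal L$ with respect to the chain learner, then $Q(B)$ holds and $U(B)=L$. This shows $\mathcal L\subseteq\mathcal L_\psi$.

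Now let $W^\psi_{j(D,r)}\in\mathcal L$. Step 2 has not been executed, so this language is $R(D)$.

*Case 1:* $Q(D)$ holds. Then $D$ is good for $R(D)$, as just shown.

*Case 2:* $Q(D)$ fails. Then $R(D)$ is a term $E_k$ of the last chain on $D$. Guardedness gives $k=0$, so $R(D)=D$. As $[D,D]=\{D\}$, the set $D$ is again good for $R(D)$. $\square$

Our first theorem shows that, under a constant bound on mind changes, a teacher can always be supplied.

**Theorem 1.** $\mathit{NTxtGEx}_m\subseteq\mathit{CTxtGEx}_{2m}$ *for every $m\in N$.*

**Proof.** Let $M$ witness $\mathcal L\in\mathit{NTxtGEx}_m$. We may assume that it uses $\varphi$. We may also assume that $M^0(D)$ always exists, because a $\varphi$-grammar can wait for the first conjecture and then simulate it.

Let $c(D)\le m$ be the number of mind changes on $D$, and $c_s(D)$ the number made within $s$ steps. Put $V_r(D)=W_{M^r(D)}$ if $r\le c(D)$, and $V_r(D)=\emptyset$ otherwise. These sets are uniformly r.e. Let $V(D)=V_{c(D)}(D)$. By Proposition 1 (a),
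$$F\in\mathcal L\cap\mathit{FIN}\ \Longrightarrow\ V(F)=F.\tag{1}$$

We attach a language to each possible number of mind changes, as is usual in team learning [16]. For $r\le m$, call $F\subseteq D$ an *$r$-candidate* if $c_{\mathrm{card}(D)}(F)\ge r$. Let $A_r(D)$ be an $r$-candidate $F$ that maximizes $\min(D\setminus F)$, with ties broken by canonical index. If there is no candidate, let $A_r(D)=D$. The set $A_r(D)$ is computable from $r$ and $D$. Put
$$U_r(D)=D\cup V_r(A_r(D)).$$

Say that $r$ is *refuted on $D$* if $c(A_r(D))>r$, or if $c(F)>r$ for some $F\in[D,U_r(D)]$. Refutation is an r.e. event, and $m$ is never refuted. Let $\ell(D)$ be the least number not refuted on $D$.

*Claim.* For every infinite $L\in\mathcal L$ there are $\rho\le m$ and a finite $B\subseteq L$ such that

(A) every finite subset of $L$ is contained in a finite $F\subseteq L$ with $c(F)=\rho$;

(B) every $D\in[B,L]$ satisfies $V(D)=L$, $\ell(D)=\rho$ and $U_\rho(D)=L$.

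To prove the claim, consider $\max\{c(F)\mid F\in[H,L]\}$ for finite $H\subseteq L$. This value does not increase when $H$ grows. Let $\rho$ be its minimum, and choose $H$ good for $L$ and attaining the minimum. Every member of $[H,L]$ attains it too, which gives (A).

By (A), there is a finite $F_0\subseteq L$ with $c(F_0)=\rho$ that contains all elements of $L$ up to $\max H$. Choose $B\in[F_0,L]$ so large that $c_{\mathrm{card}(B)}(F_0)=\rho$. Let $D\in[B,L]$. Since $H\subseteq D$, we have $V(D)=L$.

For $r\le\rho$, the set $F_0$ is an $r$-candidate with $\min(D\setminus F_0)>\max H$. Hence $A=A_r(D)$ also satisfies $\min(D\setminus A)>\max H$, and so $A\in[H,L]$. It follows that
$$V(A)=L\quad\text{and}\quad r\le c(A)\le\rho.$$
For $r=\rho$ this gives $U_\rho(D)=L$, and by the choice of $H$ the number $\rho$ is not refuted. Let $r<\rho$. If $c(A)>r$, then $r$ is refuted. If $c(A)=r$, then $U_r(D)=L$, and (A) refutes $r$. This proves the claim.

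For $q,r\le m$, define a chain as follows.

*Chain $(D,q,r)$*

1. List $E_0=D$, and wait until $V_q(D)$ shows an element outside $D$.
2. Given $E_k$, search for an $F\in[E_k,U_r(D)]$ that contains the part of $U_r(D)$ enumerated in $k$ steps and satisfies $V_r(F)\not\subseteq F$. If one is found, list $E_{k+1}=F$ and repeat step 2.

*End*

On input $D$, the chain learner maintains two counters. The counter $q$ is the number of mind changes of $M$ on $D$ observed so far. The counter $r$ is the least number not yet seen to be refuted on $D$. The learner outputs chain $(D,q,r)$ at the start and whenever a counter changes. Both counters are nondecreasing and lie between $0$ and $m$, so there are at most $2m$ mind changes. The final values are $q=c(D)$ and $r=\ell(D)$.

Let $E_k$, $k\ge1$, be a term of the last chain. As $r$ is not refuted, $c(E_k)\le r$. As $V_r(E_k)\neq\emptyset$, also $c(E_k)\ge r$. Thus $V(E_k)\not\subseteq E_k$, and $E_k\notin\mathcal L$ by (1). So the chain learner is guarded.

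If $L\in\mathcal L$ is finite, then by (1) the last chain on $L$ waits forever in step 1, and $L$ is good for itself. If $L$ is infinite, take $B$ and $\rho$ from the claim and let $D\in[B,L]$. In the last chain on $D$, the wait ends because $V(D)=L$. Every search succeeds, because (A) provides a sufficiently large $F\in[D,L]$ with $c(F)=\rho$, and then $V_\rho(F)=L$ by (B). The union of the chain is $U_\rho(D)=L$. Hence $B$ is good for $L$, and Lemma 3 applies. $\square$

The same lemma extends the inclusion $\mathit{TxtEx}\subseteq\mathit{CTxtGEx}$ to vacillatory learning.

**Theorem 2.** (a) $\mathit{TxtFex}_b\subseteq\mathit{CTxtGEx}_b$ *for every integer $b\ge1$.*

(b) $\mathit{TxtFex}_*\subseteq\mathit{CTxtGEx}_f$ *for every order function $f$.*

**Proof.** In (a), let $f$ be constantly $b$. Let $P$ identify $\mathcal L$ as in Lemma 1, and write $P(D,t)$ for its output on sequences of content $D$ and length $t$. Following [10, Theorem 11], we use sequences at least twice as long as their content. Put
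$$U(D)=D\cup W_{P(D,\,2\,\mathrm{card}(D))},$$
$$J(D)=\{P(F,t)\mid F\in[D,U(D)],\ t\ge2\,\mathrm{card}(F)\}.$$

On input $D$, let $d=f(\mathrm{card}(D))$. The chain learner enumerates the nonempty set $J(D)$ without repetitions as $e_0,e_1,\dots$. When $e_r$ appears with $r<d$, it outputs the following chain.

1. List $E_0=D$.
2. For $k=1,2,\dots$, let $E$ consist of $D$ and the part of $U(D)$ enumerated in $k$ steps. Wait until each of $W_{e_0},\dots,W_{e_r}$ shows an element outside $E$. Then list $E_k=E$.

If $e_d$ appears, the learner outputs the chain whose only term is $D$, and stops. It is therefore $f$-bounded.

Suppose the last chain on $D$ lists a term $E_k$ with $k\ge1$. Then every grammar in $J(D)$ enumerates an element outside $E_k$, and hence outside $D$. On the other hand, for every $F\in[D,U(D)]\cap\mathcal L$, the set $J(D)$ contains a grammar for $F$, namely $P(F,t)$ for large $t$. Thus neither $E_k$ nor $D$ belongs to $\mathcal L$. This shows that the learner is guarded, and that each finite $L\in\mathcal L$ is good for itself.

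Let $L\in\mathcal L$ be infinite, and take $\sigma$ and $S$ from Lemma 2. Choose $B\in[\mathrm{content}(\sigma),L]$ with $\mathrm{card}(B)\ge|\sigma|$ and $f(\mathrm{card}(B))\ge\mathrm{card}(S)$. If $F\in[B,L]$ and $t\ge2\,\mathrm{card}(F)$, then $\sigma$ has an extension of content $F$ and length $t$, so $P(F,t)\in S$.

For $D\in[B,L]$ we thus have $U(D)=L$ and $J(D)\subseteq S$. So $e_d$ never appears, all waits end, and the last chain has union $L$. Hence $B$ is good for $L$, and Lemma 3 applies. $\square$

## 5 Results on the limits of good examples

We now show that the bounds of Theorems 1 and 2 (a) are optimal, and that neither theorem extends to $\mathit{TxtBc}$. Fix effective listings $\beta_0,\beta_1,\dots$ of all hypothesis spaces, $\gamma_0,\gamma_1,\dots$ of all partial recursive maps from $N$ to $\mathit{FIN}$, and $M_0,M_1,\dots$ of all learners. Let
$$C_i=\{\langle i,x\rangle\mid x\in N\},\qquad C_{i,n}=\{\langle i,x\rangle\mid x<n\}.$$

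Our main examples share one form. A *schedule* is a procedure which, for each $i$, runs in stages and conducts *attacks in column $i$*, one at a time. A stage is *idle* if all attacks begun before it have also ended before it. An attack can start only at an idle stage. It is *active* from its starting stage up to, but excluding, the later stage at which it ends. An attack that never ends is *permanent*. A column without a permanent attack has infinitely many idle stages.

When an attack $a$ in column $i$ starts at stage $s$, the schedule specifies a finite set $X_a$ and a recursive nondecreasing sequence $(Y_{a,t})_{t\ge s}$ of finite sets with union $Y_a$, such that
$$\emptyset\ne X_a\subseteq Y_{a,s}\subseteq Y_a\subseteq C_i.$$
The attack *touches* $X_a$ at stage $s$, and it touches $Y_{a,t}$ at each stage $t$ at which it is active. The *class of the schedule* consists of all $C_i$, together with $X_a$ and $Y_a$ for every permanent attack $a$.

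**Lemma 4.** *Let $f$ be recursive, and suppose each finite set $D$ is touched by at most $f(\mathrm{card}(D))$ attacks of a schedule. Then the class $\mathcal L$ of the schedule is indexable and belongs to $\mathit{TxtBc}\cap\mathit{NTxtGEx}_f$.*

**Proof.** Compute a grammar $c_i$ for $C_i$. For an attack $a$ in column $i$, let $x_a$ and $y_a$ be grammars that enumerate $X_a$ and $Y_a$, respectively, and that enumerate all of $C_i$ if $a$ ends. The grammars $c_i,x_a,y_a$ form an r.e. set and describe exactly the members of $\mathcal L$. So $\mathcal L$ is indexable.

For nonempty finite $D\subseteq C_i$, define $g(D,t)=c_i$ if no attack in column $i$ is active at stage $t$. If $a$ is active, let
$$g(D,t)=\begin{cases}x_a,&\text{if }D=X_a;\\ c_i,&\text{if }\min(C_i\setminus Y_{a,t})\in D;\\ y_a,&\text{otherwise.}\end{cases}$$
The first two cases exclude each other. For all other $D$, put $g(D,t)=0$.

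We claim that for each $L\in\mathcal L$ there are a nonempty finite $H\subseteq L$ and a stage $t_0$ such that
$$W_{g(D,t)}=L\quad\text{for all }D\in[H,L]\text{ and }t\ge t_0.\tag{2}$$
Let $L\subseteq C_i$. If column $i$ has no permanent attack, then $L=C_i$ and all grammars of the column describe $C_i$. Otherwise let $a$ be the permanent attack, and consider only stages at which it is active.

If $L=X_a$, take $H=X_a$. If not, put an element of $L\setminus X_a$ into $H$. When $Y_a=C_i$, both $c_i$ and $y_a$ are then correct. When $Y_a\neq C_i$, the number $\min(C_i\setminus Y_{a,t})$ equals $z=\min(C_i\setminus Y_a)$ for large $t$. For $L=Y_a$, the value $g(D,t)$ is then $y_a$. For $L=C_i$, put $z$ into $H$, and the value is $c_i$. This proves (2). In particular, $\sigma\mapsto g(\mathrm{content}(\sigma),|\sigma|)$ witnesses $\mathcal L\in\mathit{TxtBc}$.

Define a learner as follows. On $D$, it first outputs $g(D,\mathrm{card}(D))$ and then simulates the schedule from the beginning. Whenever an attack $a$ touches $D$ for the first time, the learner outputs $x_a$ if $D=X_a$, and $y_a$ otherwise. This learner is $f$-bounded. Let $L\in\mathcal L$ with $L\subseteq C_i$.

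*Case 1:* Column $i$ has no permanent attack. All conjectures on nonempty subsets of $L$ are correct, so $C_{i,1}$ is good for $L$.

*Case 2:* It has a permanent attack $a$, and $L$ is finite. Then $a$ is the last attack to touch $L$, and the resulting conjecture is correct. So $L$ is good for itself.

*Case 3:* It has a permanent attack $a$, and $L$ is infinite. Earlier attacks in the column touch only finitely many sets. Choose $B\in[H,L]$ with at least $t_0$ elements, and with more elements than $X_a$ and than each of these sets. If $L\ne Y_a$, make sure also that $B\not\subseteq Y_a$. On $D\in[B,L]$, the first conjecture is correct by (2). The only possible further conjecture is $y_a$. It occurs only if $D\subseteq Y_a$, in which case $L=Y_a$. So $B$ is good for $L$. $\square$

Our first application shows that Theorem 1 fails completely once the bound on mind changes is allowed to grow.

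**Theorem 3.** *For every order function $f$ there is a class $\mathcal L\in\mathit{TxtBc}\cap\mathit{NTxtGEx}_f$ with the following property. There are no hypothesis space $\psi$ with $\mathcal L\subseteq\mathcal L_\psi$ and partial recursive $G$ such that $G(j)$ is defined and is a tell-tale for $W^\psi_j$ in $\mathcal L$ whenever $W^\psi_j\in\mathcal L$.*

**Proof.** Let $n_j$ be the least $n\ge1$ with $f(n)>j$.

*Schedule for column $i=\langle u,v\rangle$*, where $\psi=\beta_u$ and $G=\gamma_v$

1. A number $j\le s$ is *ready* at stage $s$ if it has not been attacked before, $G(j)$ converges within $s$ steps, and
$$C_{i,n_j}\cup G(j)\subset W^\psi_{j,s}\cap C_i.$$
2. At an idle stage $s$, attack the least ready $j$, if there is one. Put $X_a=C_{i,n_j}\cup G(j)$ and $Y_{a,t}=W^\psi_{j,t}\cap C_i$.
3. End this attack at the first stage $t>s$ with $W^\psi_{j,t}\not\subseteq C_i$.

*End*

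A set $D$ can be touched in only one column. If the attack on $j$ touches it, then $\mathrm{card}(D)\ge n_j$, and so $j<f(\mathrm{card}(D))$. Each $j$ is attacked at most once in the column. Hence Lemma 4 places the class $\mathcal L$ of this schedule in $\mathit{TxtBc}\cap\mathit{NTxtGEx}_f$.

Suppose $\psi=\beta_u$ and $G=\gamma_v$ were as in the statement, and let $i=\langle u,v\rangle$. Choose $k$ with $W^\psi_k=C_i$. Unless it has already been attacked, $k$ is ready at all sufficiently late stages. If no attack in column $i$ were permanent, then $k$ would eventually be attacked, since each smaller number is attacked at most once. But an attack on $k$ never ends.

So there is a permanent attack $a$ on some $j$. Then $W^\psi_j=Y_a\in\mathcal L$ and $X_a\in\mathcal L$, while $G(j)\subseteq X_a\subset Y_a$. Thus $G(j)$ is not a tell-tale, a contradiction. $\square$

The proof of Proposition 1 (b) does not use the computability of the learner. So this class has no computable teacher even for a noncomputable learner.

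**Corollary 1.** (a) *$\mathit{TxtBc}$ and $\mathit{CTxtGEx}$ are incomparable.*

(b) *For recursive nondecreasing $f$, we have $\mathit{NTxtGEx}_f\subseteq\mathit{CTxtGEx}$ iff $f$ is bounded.*

**Proof.** By Proposition 1 (b), the class of Theorem 3 is not in $\mathit{CTxtGEx}$. Part (a) follows together with $\mathit{CTxtGEx}\not\subseteq\mathit{TxtBc}$ [10, Theorem 4 (b)]. Part (b) follows together with Theorem 1. $\square$

We turn to the exact lower bounds. A mind change on an input $D$ can be forced in two ways. We can attack the teacher's examples for the current conjecture, touching only proper supersets of $D$. Or we can threaten to put $D$ itself into the class. The opponent pays for both kinds of attack on the single input $D$, while our own learner pays for them on different inputs. This accounts for the factor two.

**Theorem 4.** (a) $(\mathit{TxtBc}\cap\mathit{NTxtGEx}_m)\setminus\mathit{CTxtGEx}_{2m-1}\ne\emptyset$ *for every $m\ge1$.*

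(b) $\mathit{TxtFex}_b\setminus\mathit{NTxtGEx}_{b-1}\ne\emptyset$ *for every integer $b\ge1$.*

**Proof.** Fix $p\ge0$ and $q\ge1$. We define a schedule whose attacks have *levels* $r<p+q$. An attack is *low* if $r<p$, and *high* otherwise.

*Schedule for column $i=\langle u,v,w\rangle$*

Let $\psi=\beta_u$ and $G=\gamma_v$. Let $M$ be $M_w$, cut off after $p+q$ conjectures on each input. Let $\theta_r(s)$ be the largest cardinality of a set touched in this column before stage $s$ by an attack of level at least $r$, or $0$ if there is none.

A pair $(n,r)$ with $n\le s$ and $r<p+q$ is *ready* at stage $s$ if the following hold.

(R1) Within $s$ steps, $M$ outputs exactly $r+1$ conjectures on $C_{i,n}$. Let $j$ be the last of these.

(R2) $n>\theta_r(s)$.

(R3) No low attack has touched $C_{i,n}$ so far.

(R4) If $r<p$, then $G(j)$ converges within $s$ steps and $C_{i,n+1}\cup G(j)\subset W^\psi_{j,s}\cap C_i$. If $r\ge p$, then $W^\psi_{j,s}\not\subseteq C_{i,n}$.

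At an idle stage $s$ with a ready pair, choose the ready pair with the largest $r$ and, for this $r$, the least $n$. Start an attack $a$ of level $r$ on $(n,r)$, as follows.

1. If $r<p$, put $X_a=C_{i,n+1}\cup G(j)$ and $Y_{a,t}=W^\psi_{j,t}\cap C_i$. End the attack at the first $t>s$ with $W^\psi_{j,t}\not\subseteq C_i$.
2. If $r\ge p$, put $X_a=Y_{a,t}=C_{i,n}$. End the attack at the first $t>s$ such that $M$ outputs more than $r+1$ conjectures on $C_{i,n}$ within $t$ steps.

*End*

Let $\mathcal L_{p,q}$ be the class of this schedule. Every set touched by an attack on $(n,r)$ contains $C_{i,n}$, and so has at least $n$ elements. By (R2), this has two consequences within each column.

(A) An attack of level $r$ touches no set touched by an earlier attack of level at least $r$.

(B) If an attack on $(n,r)$ precedes an attack on $(n',r')$ and $r'\le r$, then $n'>n$.

*Claim 1.* $\mathcal L_{p,q}\in\mathit{TxtBc}\cap\mathit{NTxtGEx}_{\max(p,q)}$.

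By (A), the levels of the attacks that touch a given set increase strictly with time. By (R3), a set touched by a low attack is never touched later by a high one. So the attacks touching a given set have distinct levels and are either all low or all high. There are at most $\max(p,q)$ of them, and Lemma 4 applies.

*Claim 2.* $\mathcal L_{p,q}\notin\mathit{CTxtGEx}_{p+q-1}$ and $\mathcal L_{0,q}\notin\mathit{NTxtGEx}_{q-1}$.

Suppose $\psi=\beta_u$, $G=\gamma_v$ and $M=M_w$ witness the contrary. For the second assertion, $v$ is arbitrary, since $G$ plays no role when $p=0$. The cut-off does not affect $M$. Consider column $i=\langle u,v,w\rangle$.

No attack in this column is permanent. A permanent low attack would give $G(j)\subseteq X_a\subset Y_a=W^\psi_j$ with both languages in the class, contrary to Proposition 1 (b). A permanent high attack would put $C_{i,n}$ into the class while the last conjecture on $C_{i,n}$ is wrong, contrary to Proposition 1 (a). In particular, each attack touches only finitely many sets.

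As $C_i$ has a good set, there is $n_0$ such that $M$ converges on $C_{i,n}$ to a $\psi$-grammar for $C_i$ whenever $n\ge n_0$. For such $n$, let $\rho(n)<p+q$ be the number of mind changes on $C_{i,n}$. The pair $(n,\rho(n))$ satisfies (R1) and (R4) at all sufficiently late stages. For $\rho(n)<p$, this uses that the teacher's examples for a grammar of $C_i$ lie in $C_i$.

*Case 1:* There are finitely many attacks. Take $n>n_0$ larger than the cardinality of every touched set. At all late stages the column is idle and $(n,\rho(n))$ is ready. So another attack starts, a contradiction.

*Case 2:* There are infinitely many attacks. Let $r$ be the largest level that occurs infinitely often. Attacks of higher level touch finitely many sets altogether. Let $\theta$ be the largest cardinality of these sets, or $0$ if there are none. By (B), there is an attack $a$ on a pair $(n,r)$ with $n>\max(n_0,\theta)$ that comes after all attacks of higher level.

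The conjecture $j$ used by $a$ is not the last conjecture of $M$ on $C_{i,n}$. If $a$ is high, this is the reason why $a$ ends. If $a$ is low, it ends because $W^\psi_j\not\subseteq C_i$, whereas the last conjecture describes $C_i$. Hence $\rho(n)>r$.

The pair $(n,\rho(n))$ satisfies (R2) at every stage, since $n>\theta$. It also satisfies (R3) at every stage. Indeed, (R3) held when $a$ started. If $a$ is low, it touches only supersets of $C_{i,n+1}$. Every later attack has level at most $r$, so by (B) it touches only sets with more than $n$ elements.

Thus $(n,\rho(n))$ is ready at all late stages. At a late idle stage, an attack of level greater than $r$ therefore starts. This contradicts the choice of $a$ and proves Claim 2.

*Claim 3.* $\mathcal L_{0,q}\in\mathit{TxtFex}_q$.

Let $c_i$ be a grammar for $C_i$. Let $z_{i,r}$ be a grammar for the union of all $C_{i,n}$ such that $(n,r)$ is attacked in column $i$. Both can be computed from their subscripts. On a sequence $\sigma$ with nonempty content in $C_i$, a text machine outputs $z_{i,r}$ if an attack on a pair $(n,r)$ is active in column $i$ at stage $|\sigma|$ and $\mathrm{content}(\sigma)=C_{i,n}$. Otherwise it outputs $c_i$. On all remaining sequences it outputs $0$.

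Suppose column $i$ has a permanent attack, on $(n,r)$. Its languages are then $C_{i,n}$ and $C_i$, and by (B), $z_{i,r}$ describes $C_{i,n}$. The machine converges to $z_{i,r}$ on texts for $C_{i,n}$, and to $c_i$ on texts for $C_i$.

Suppose it has no permanent attack, so that its only language is $C_i$. No attack has level $q-1$, since the cut-off would make it permanent. So only the $q$ grammars $c_i,z_{i,0},\dots,z_{i,q-2}$ are output once the content is nonempty. If $z_{i,r}$ is output infinitely often, then there are infinitely many attacks of level $r$, and by (B), $z_{i,r}$ describes $C_i$. This proves Claim 3.

Now $\mathcal L_{m,m}$ witnesses (a) by Claims 1 and 2, and $\mathcal L_{0,b}$ witnesses (b) by Claims 2 and 3. $\square$

Together with Section 4, this gives the exact relations.

**Corollary 2.** *Let $m,n\ge0$ and $b\ge1$ be integers.*

(a) $\mathit{NTxtGEx}_m\subseteq\mathit{CTxtGEx}_n$ *iff* $n\ge2m$.

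(b) $\mathit{TxtFex}_b\subseteq\mathit{CTxtGEx}_n$ *iff* $\mathit{TxtFex}_b\subseteq\mathit{NTxtGEx}_n$ *iff* $n\ge b$.

(c) $\mathit{CTxtGEx}_n\subset\mathit{CTxtGEx}_{n+1}$ *and* $\mathit{NTxtGEx}_n\subset\mathit{NTxtGEx}_{n+1}$.

**Proof.** Parts (a) and (b) follow from Theorems 1, 2 and 4 and the inclusion $\mathit{CTxtGEx}_n\subseteq\mathit{NTxtGEx}_n$. For (c), apply (b) with $b=n+1$. $\square$

In Theorem 3 a learner exists and only the teacher is missing. Our last example shows that the learner can be missing as well, already for recursive languages and with arbitrary r.e. hypothesis spaces. It adapts the class in [10, Theorem 1 (b)], with the finiteness problem in place of the halting problem.

**Theorem 5.** *Some indexable class of recursive languages belongs to $\mathit{TxtBc}\setminus\mathit{NTxtGEx}$.*

**Proof.** Let $\mathcal L$ consist of all $C_{2i}$ and, for all $i$, $s$ and $1\le n\le\mathrm{card}(W_{i,s})$, the languages
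$$L_{i,s,n}=\begin{cases}C_{2i,n},&\text{if }W_i=W_{i,s};\\ C_{2i,n}\cup\{\langle2i+1,t\rangle\},&\text{if }t>s\text{ is least with }W_{i,t}\ne W_{i,s}.\end{cases}$$
Membership is uniformly decidable. For $n\ge1$,
$$C_{2i,n}\in\mathcal L\iff W_i\text{ is finite and }n\le\mathrm{card}(W_i).\tag{3}$$

Consider the following text machine, on an input of content $D$ and length $s$. If $D$ is not a nonempty subset of some $C_{2i}$, it outputs a grammar for $D$. Let $\emptyset\neq D\subseteq C_{2i}$. If $\mathrm{card}(D)>\mathrm{card}(W_{i,s})$, it outputs a grammar for $C_{2i}$. Otherwise it outputs a grammar that enumerates $D$, and that enumerates all of $C_{2i}$ on discovering $W_i\ne W_{i,s}$.

Languages with an element in an odd column are finite, and are identified by the first rule. A member $C_{2i,n}$ is identified by the last rule, in view of (3). On a text for $C_{2i}$, all conjectures on nonempty content are correct if $W_i$ is infinite, and the second rule applies almost always if $W_i$ is finite. So $\mathcal L\in\mathit{TxtBc}$.

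Suppose $M$ and $\psi$ witness $\mathcal L\in\mathit{NTxtGEx}$. Given $i$, use the halting problem as an oracle to search for $n\ge1$ and $r$ such that $j=M^r(C_{2i,n})$ is the last conjecture on $C_{2i,n}$ and $W^\psi_j\not\subseteq C_{2i,n}$. The search succeeds because $C_{2i}$ has a good set.

By Proposition 1 (a), $C_{2i,n}\notin\mathcal L$. By (3), $W_i$ is therefore finite iff $\mathrm{card}(W_i)<n$, which the oracle decides. This contradicts the $\Sigma_2$-completeness of $\{i\mid W_i\text{ is finite}\}$ [15]. $\square$

## 6 Concluding Remarks

We have measured the cost of computing good text examples from grammars in class comprising hypothesis spaces. Under a constant bound on mind changes, the worst case cost is a factor of exactly two. Under a bound given by any order function, computable good examples may fail to exist.

The inclusion $\mathit{TxtEx}\subseteq\mathit{CTxtGEx}$ of [10] extends through the whole vacillatory hierarchy, with one mind change for each permitted final grammar. It does not extend to behaviourally correct learning. This remains so if either the teacher or the learner is freed from being computable.

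The classes in Theorems 3 and 4 are indexed families of r.e. languages, and their grammars grow to a whole column when an attack ends. We have not determined whether the bounds $2m$ and $b$ remain optimal for indexed families of recursive languages.
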